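# Sharp Bounds Between InfoNCE and Kernel Dependence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much HSIC regularization is contained in the InfoNCE loss. Li, Pogodin, Sutherland and Gretton showed that InfoNCE is at least $-\mathrm{HSIC}(Z,Y)+\gamma\,\mathrm{HSIC}(Z,Z)$ for a small $\gamma$, up to a remainder that is negligible when the kernel has low variance. We remove the remainder and find the best coefficient: $\gamma=\log\cosh(\rho)/\rho^2$, where $2\rho$ is the length of the kernel's range. This value is optimal for every kernel with constant diagonal, including the cosine kernel at every temperature. With $K$ negative examples, the bound loses a factor no worse than $1-10/K$, uniformly in the temperature. We also compare InfoNCE with the SSL-HSIC loss itself, whose regularizer is $\gamma\sqrt{\mathrm{HSIC}(Z,Z)}$. Its worst-case excess over InfoNCE is exactly $-\frac12\log(1-\gamma^2)$ for $\gamma<1$. Conversely, it bounds InfoNCE from above once $\gamma$ passes a threshold, which we identify asymptotically.

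## 1 Introduction

Contrastive methods learn representations by telling views of one image apart from views of other images, most often with the InfoNCE loss [1, 2]. Li et al. [3] explained this loss through the Hilbert-Schmidt Independence Criterion (HSIC) [4]. In their account, InfoNCE rewards dependence between the representation $Z$ and the image identity $Y$, and adds a penalty resembling $\mathrm{HSIC}(Z,Z)$. They proposed to optimize such terms directly, in a loss called SSL-HSIC.

The theorem behind this account [3, Theorem B.1] leaves several questions open. It carries a variance-dependent remainder, its coefficient is not optimal, and it assumes infinitely many negatives. It also concerns $\mathrm{HSIC}(Z,Z)$, whereas SSL-HSIC uses the square root of that quantity.

The proof in [3] treats one anchor at a time and passes through the variance of its similarity scores. We show that this route essentially cannot give a better coefficient. Our argument treats all anchors together. A single anchor can have scores with an unfavorable skew, but positive semidefiniteness of the kernel prevents this on average.

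We make the following contributions:

- We prove the InfoNCE–HSIC bound with no remainder and with the optimal coefficient (Theorem A.1). This is our main result.
- We extend it to finitely many negatives, with a relative loss of order $1/K$ and no additive error (Theorem A.2).
- We bound InfoNCE and SSL-HSIC by each other, with an exactly optimal constant in one direction (Theorems B.1 and B.2) and an asymptotically optimal one in the other (Theorem B.3).

## 2 Background

### 2.1 Self-supervised learning

An image is drawn uniformly from a dataset of size $N$, randomly transformed, and encoded as $Z$. Its identity is $Y$. A positive pair consists of two independent views of the same image. Unless marked "pos", $Z'$ is an independent copy of $Z$. With infinitely many negatives, InfoNCE takes the form [5]

$$
\mathcal L_{\mathrm{InfoNCE}}=-\mathbb E_{\mathrm{pos}}\,k(Z,Z')+\mathbb E_Z\log\mathbb E_{Z'}\,e^{k(Z,Z')}. \tag{1}
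$$

Throughout, $k(z,z')=\langle\phi(z),\phi(z')\rangle$ for a bounded measurable map $\phi$ into a separable Hilbert space. The usual choice is the cosine kernel $z^\top z'/(\tau\|z\|\|z'\|)$ with temperature $\tau$.

Several later works compare InfoNCE with simpler objectives. Waida et al. [6] bound it below by a linear kernel contrastive loss, which corresponds to $\gamma=0$ here. Garrido et al. [7] relate sample-contrastive criteria to covariance criteria. Zhao et al. [8] bound the excess of InfoNCE over its minimum by a Gaussianity test. Whiteley [9] bounds the additive error caused by finitely many negatives. We know of no work that gives the optimal coefficient in the theorem of [3].

Our proofs are related to the view of InfoNCE as a relaxed entropic transport problem [10]. Feydy et al. [11] used positive definiteness of the Gibbs kernel to prove convexity of the negative entropic self-transport cost. Zou et al. [12] recently proved a Gaussian extremal inequality for information-constrained self-couplings. Our Theorem B.1 is an InfoNCE counterpart of their inequality, and we claim no novelty for the Gaussian extremality behind it. Our main theorem has two-point extremizers and does not follow from the Gaussian bound (Section 4).

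### 2.2 Hilbert-Schmidt Independence Criterion (HSIC)

Let $m$ and $C$ be the mean and covariance operator of $\phi(Z)$. Define $\mu(z)=\mathbb E\,k(z,Z')$ and the centered kernel

$$
\tilde k(z,z')=\langle\phi(z)-m,\phi(z')-m\rangle=k(z,z')-\mu(z)-\mu(z')+\|m\|^2. \tag{2}
$$

With the label kernel scaled as in [3, Appendix A],

$$
\mathrm{HSIC}(Z,Y)=\mathbb E_{\mathrm{pos}}\,k-\mathbb E\,k,\qquad H:=\mathrm{HSIC}(Z,Z)=\mathbb E\,\tilde k^2=\|C\|_{HS}^2 .
$$

The two losses therefore differ only in their penalties:

$$
\mathcal L_{\text{SSL-HSIC}}=-\mathrm{HSIC}(Z,Y)+\gamma\sqrt H,\qquad 
\mathcal L_{\mathrm{InfoNCE}}=-\mathrm{HSIC}(Z,Y)+\mathcal R,
$$

where

$$
\mathcal R=\mathbb E_Z\log\mathbb E_{Z'}\,e^{k(Z,Z')-\mu(Z)}. \tag{3}
$$

Suppose $|k|\le\kappa$ with $\kappa\ge1$, and let $V=\mathrm{Var}_{Z'}[k(Z,Z')]$. Theorem B.1 of [3] gives

$$
\mathcal R\ \ge\ \gamma_0H-\mathbb E\,\frac{(\gamma_0V)^2}{1+\gamma_0V},\qquad \gamma_0=\frac{2\kappa-1}{4\kappa^2}. \tag{4}
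$$

For the Gaussian and inverse multiquadric (IMQ) kernels, [3] raises $\gamma_0$ to $1/3$. The remainder is printed there with the opposite sign. It comes from the step $\log(1+x)\ge x-x^2/(1+x)$, which yields the sign in (4).

## 3 InfoNCE as regularized kernel dependence maximization

### 3.1 The optimal HSIC penalty

Let $\rho>0$ satisfy

$$
\|\phi(z)-\phi(z')\|^2\le4\rho\quad\text{for all }z,z'. \tag{5}
$$

This holds whenever $k$ takes values in an interval of length $2\rho$. We can take $\rho=1/\tau$ for the cosine kernel and $\rho=1/2$ for the Gaussian and IMQ kernels. Our main result (Appendix A.2) is

$$
\boxed{\;-\mathrm{HSIC}(Z,Y)+\gamma_*(\rho)\,\mathrm{HSIC}(Z,Z)\ \le\ \mathcal L_{\mathrm{InfoNCE}},\qquad \gamma_*(\rho)=\frac{\log\cosh\rho}{\rho^2}.\;} \tag{6}
$$

For a kernel with constant diagonal, two equally likely points at the maximal distance in (5) give equality. Compared with (4), the remainder is gone and the coefficient is strictly larger, by a factor tending to $2$ as $\tau\to0$.

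To see why a new argument is needed, take the cosine kernel with $\kappa=1/\tau$, and place masses $p$ and $1-p$ at antipodal points. Then $V=4\kappa^2p(1-p)$, while

$$
\mathcal R=p\,(2\kappa-1+e^{-2\kappa})+O(p^2)\qquad(p\to0).
$$

A proof of the form $\mathcal R\ge\gamma\,\mathbb EV\ge\gamma H$ therefore cannot go beyond $\gamma_0+e^{-2\kappa}/(4\kappa^2)$.

We instead reweight pairs $(Z,Z')$ by the density $1+\theta\tilde k/\rho$, which preserves both marginals. This raises the expected score by exactly $\theta H/\rho$. The main step is to show that its entropy cost, per unit of $H$, is largest for the symmetric two-point distribution.

### 3.2 Finitely many negatives

Let $Z_1,\dots,Z_K$ be independent copies of $Z$, independent of the positive pair, and define

$$
\mathcal L_K=-\mathbb E_{\mathrm{pos}}\,k(Z,Z')+\mathbb E\log\frac1K\sum_{j=1}^Ke^{k(Z,Z_j)} .
$$

This is the decoupled contrastive loss [13] minus $\log K$. For every $K\ge2$ (Appendix A.3),

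$$
-\mathrm{HSIC}(Z,Y)+\frac{(K-1)^2}{K(K+8)}\,\gamma_*(\rho)\,\mathrm{HSIC}(Z,Z)\ \le\ \mathcal L_K. \tag{7}
$$

The new factor is at least $1-10/K$ and does not depend on the kernel. Standard InfoNCE also includes the positive example in the sum, which only increases the loss. Hence (7) holds for standard InfoNCE minus $\log K$ as well.

### 3.3 Connection to SSL-HSIC

Li et al. observe that the different penalties keep InfoNCE and SSL-HSIC from bounding each other in general. We can quantify this in both directions.

Let $\lambda_i$ be the eigenvalues of $C$. Then (Appendix B.1)

$$
\mathcal R\ge\sum_iG(\lambda_i),\qquad G(\lambda)=\max_{0\le a<1}\Big\{a\lambda+\tfrac12\log(1-a^2)\Big\}. \tag{8}
$$

As a consequence, for $0\le\gamma<1$,

$$
\mathcal L_{\text{SSL-HSIC}}\ \le\ \mathcal L_{\mathrm{InfoNCE}}+\frac12\log\frac1{1-\gamma^2}. \tag{9}
$$

The constant does not depend on the kernel, temperature or dimension. It is optimal for each $\gamma$, already among cosine kernels on finite datasets. For $\gamma\ge1$, no such universal constant exists (Appendix B.2).

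In the other direction, let $\Gamma(\kappa)$ be the least $\gamma$ for which $\mathcal L_{\mathrm{InfoNCE}}\le\mathcal L_{\text{SSL-HSIC}}$ holds for all representations and all kernels with $k(z,z)\le\kappa$. We show (Appendix B.3) that

$$
\Gamma(\kappa)=(b+o(1))\,\frac{e^{\kappa/2}}{\kappa}\quad(\kappa\to\infty),\qquad b=\max_{u>0}\frac{\log(1+u^2)}u\approx0.805, \tag{10}
$$

and that $\Gamma(1)<3$. The population loss used in the experiments of [3], with the IMQ kernel and $\gamma=3$, is thus an upper bound on InfoNCE with the same kernel.

## 4 Comparison of the bounds

**Coefficients.** Table 1 lists the coefficients of $\mathrm{HSIC}(Z,Z)$. The extremal two-point distribution has a single nonzero eigenvalue $\rho$, so the Gaussian bound (8) can give at most $G(\rho)/\rho^2$. This is strictly below $\gamma_*(\rho)$ for every $\rho$ (Appendix A.2).

*Table 1: Coefficient of $\mathrm{HSIC}(Z,Z)$ in lower bounds on InfoNCE.*

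| Kernel | Li et al. [3], with remainder | From the Gaussian bound | Optimal, Eq. (6) |
|---|---|---|---|
| Gaussian or IMQ on $\mathbb R^d$ | 0.333 | 0.452 | **0.480** |
| Cosine, $\tau=1$ | 0.250 | 0.377 | **0.434** |
| Cosine, $\tau=0.1$ | 0.0475 | 0.0834 | **0.0931** |

**Spread-out features.** The bounds (6) and (8) are accurate in different regimes. For uniform features on the sphere in $\mathbb R^{128}$ with $\tau=0.1$, the true penalty is $\mathcal R=\log{}_0F_1(;64;25)\approx0.38946$. Here (4) gives less than $0.038$, (6) gives about $0.073$, and (8) gives about $0.38944$.

## 5 Conclusions

We found the largest multiple of $\mathrm{HSIC}(Z,Z)$ that the InfoNCE penalty always dominates, and showed that almost all of it survives with finitely many negatives. We also bounded InfoNCE and SSL-HSIC by each other.

These results compare population losses; they do not say that the losses have the same minimizers. The exact coefficient for each finite $K$ and the exact value of $\Gamma(\kappa)$ remain open.

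# Appendices

## A The optimal HSIC bound on InfoNCE

### A.1 An entropy inequality

For $0\le\theta<1$, let

$$
I(\theta)=\tfrac12\big[(1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big].
$$

Then $I(0)=I'(0)=0$ and $I''(\theta)=1/(1-\theta^2)$. For $x\ge0$,

$$
\max_{0\le\theta<1}\{\theta x-I(\theta)\}=\log\cosh x,\quad\text{attained at }\theta=\tanh x. \tag{11}
$$

For a symmetric variable $g$ in $[-1,1]$, the following inequality is a standard power-series estimate. Our $g$ need not be symmetric and can exceed $1$.

**Lemma A.1.** *Let $X,X'$ be independent, identically distributed, centered vectors in a separable Hilbert space, with $\|X-X'\|\le2$ almost surely. Put $g=\langle X,X'\rangle$. Then $-1\le g\le4$ almost surely, and for $0\le\theta<1$,*

$$
\mathbb E\big[(1+\theta g)\log(1+\theta g)\big]\le I(\theta)\,\mathbb E g^2 .
$$

*Proof.* Put $s=(\|X\|^2+\|X'\|^2)/2$. Since $s\pm g=\|X\pm X'\|^2/2$,

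$$
s+g\ge0,\qquad 0\le s-g\le2. \tag{12}
$$

Subtracting gives $g\ge-1$. Centering gives $\|X\|\le\mathbb E_{X'}\|X-X'\|\le2$, so $|g|\le s\le4$.

Fix $t\in(0,1)$ and let $M(u)=(u+t)/(1+tu)$. We first show that $\mathbb E[g^2M(g)]\ge0$. When $s>0$, direct expansion gives

$$
M(g)-\frac gs\,M(s)=\frac{t\,(s-g)\,\big[1+gs+t(s+g)\big]}{s\,(1+ts)(1+tg)}. \tag{13}
$$

By (12), $1+gs\ge1+(s-2)s=(s-1)^2$. Hence the right side of (13) is nonnegative.

Next, $M(s)/s$ is a positive mixture of exponentials:

$$
\frac{M(s)}s=\frac ts+\frac{1-t^2}{1+ts}=\int_0^\infty e^{-rs}\beta(r)\,dr,\qquad \beta(r)=t+\frac{1-t^2}{t}\,e^{-r/t}>0 .
$$

Multiply (13) by $g^2$ and take expectations. The event $s=0$ contributes nothing, because $g=0$ there. We obtain

$$
\mathbb E[g^2M(g)]\ \ge\ \int_0^\infty\mathbb E\big[g^3e^{-rs}\big]\beta(r)\,dr
=\int_0^\infty\Big\|\mathbb E\big[e^{-r\|X\|^2/2}X^{\otimes3}\big]\Big\|^2\beta(r)\,dr\ \ge\ 0 .
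$$

Fubini's theorem applies because $|g|^3M(s)/s\le s^2M(s)$ is bounded. The equality uses independence and $g^3=\langle X^{\otimes3},X'^{\otimes3}\rangle$.

Since

$$
\frac1{1-t^2}-\frac1{1+tg}=\frac{t}{1-t^2}\,M(g),
$$

it follows that

$$
\mathbb E\,\frac{g^2}{1+tg}\le\frac{\mathbb Eg^2}{1-t^2}. \tag{14}
$$

Finally, let $F(t)=\mathbb E[(1+tg)\log(1+tg)]$. We may differentiate under the expectation, because $g$ is bounded and $1+tg\ge1-t$. We have $F(0)=0$ and $F'(0)=\mathbb Eg=0$, and (14) says that $F''(t)\le I''(t)\,\mathbb Eg^2$. Integrating twice proves the lemma. ∎

### A.2 Infinitely many negatives

**Theorem A.1.** *Under (5), every distribution of $Z$ satisfies $\mathcal R\ge\gamma_*(\rho)H$; equivalently, (6) holds. If $k(z,z)=\kappa$ for all $z$ and $\rho=(\kappa-\inf k)/2>0$, then no larger coefficient is valid for this kernel.*

*Proof.* By (5), the vector $X=(\phi(Z)-m)/\sqrt\rho$ satisfies the assumptions of Lemma A.1, with

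$$
g=\tilde k(Z,Z')/\rho,\qquad \mathbb E[g\mid Z]=\mathbb E[g\mid Z']=0,\qquad\mathbb Eg^2=H/\rho^2 .
$$

For $0\le\theta<1$, put $w=1+\theta g$. Then $w>0$ and $\mathbb E[w\mid Z]=1$.

Let $U=k(Z,Z')-\mu(Z)$, so that $\mathbb E[U\mid Z]=0$. By (2), $U=\rho g+\mu(Z')-\|m\|^2$. Since $g$ is uncorrelated with every bounded function of $Z'$, we have $\mathbb E[gU]=\rho\,\mathbb Eg^2$. Together with Lemma A.1, this gives

$$
\mathbb E[wU]=\theta\rho\,\frac H{\rho^2},\qquad \mathbb E[w\log w]\le I(\theta)\,\frac H{\rho^2}. \tag{15}
$$

Jensen's inequality under the density $w$ gives

$$
\log\mathbb E_{Z'}e^U=\log\mathbb E_{Z'}\big[w\cdot e^U/w\big]\ge\mathbb E_{Z'}\big[w(U-\log w)\big].
$$

Averaging over $Z$ yields $\mathcal R\ge(\theta\rho-I(\theta))H/\rho^2$. Now apply (11).

For optimality, choose $z_1,z_2$ with $k(z_1,z_2)=\kappa-2\rho'$, where $\rho'>0$ is arbitrarily close to $\rho$. Take two images and encode all views of image $i$ as $z_i$. Given either anchor, $U=\tilde k=\pm\rho'$ with equal probabilities. Thus $\mathcal R=\log\cosh\rho'$ and $H=\rho'^2$. The ratio $\mathcal R/H=\gamma_*(\rho')$ tends to $\gamma_*(\rho)$. ∎

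Under the assumptions of (4) we may take $\rho=\kappa$. For $\kappa\ge1$,

$$
\log\cosh\kappa>\kappa-\log2>\kappa/2-1/4,
$$

so $\gamma_*(\kappa)>\gamma_0$. Comparing power series shows that $I(a)<-\frac12\log(1-a^2)$ on $(0,1)$. By (11), $G(\rho)<\log\cosh\rho$, as claimed in Section 4.

For centered features, Theorem A.1 also implies (4) with the sign printed in [3]. In that case $\mathbb EV=H$ and $V\le\kappa^2$. Put $u=\gamma_0\kappa^2\ge1/4$. Then $\gamma_0H$ plus the remainder is at most $H/\kappa^2$ times

$$
u+\frac{u^2}{1+u}=\kappa-\frac32+\frac1{1+u}\le\kappa-0.7<\log\cosh\kappa .
$$

### A.3 Finitely many negatives

We use the following contraction theorem of Cohen et al. [14]. If any two rows of a stochastic matrix $W$ are at total variation distance at most $\delta$, then

$$
\mathrm{KL}(uW\,\|\,pW)\le\delta\,\mathrm{KL}(u\,\|\,p)
$$

for all positive probability vectors $u,p$.

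**Theorem A.2.** *Under (5), inequality (7) holds for every $K\ge2$. No factor larger than $1-1/K$ can replace $(K-1)^2/(K(K+8))$ for all $\rho$.*

*Proof.* Define $U_j,g_j,w_j$ as in the previous proof, with $Z_j$ in place of $Z'$. A bar denotes the average over $j$. Put

$$
D=\log\overline{e^U}-\overline U,\qquad \mathcal R_K=\mathbb ED=\mathcal L_K+\mathrm{HSIC}(Z,Y).
$$

We bound $\mathbb E[\overline wD]$ from both sides.

For the lower bound, Jensen's inequality with weights $w_j/(K\overline w)$ gives

$$
\overline w\,D\ \ge\ \overline{wU}-\overline w\cdot\overline U-\overline{w\log w}+\overline w\log\overline w .
$$

The last term has nonnegative expectation, because $\mathbb E\overline w=1$. Conditional independence given $Z$ shows that $\mathbb E[\overline w\cdot\overline U]=\mathbb E[w_1U_1]/K$. By (15),

$$
\mathbb E[\overline wD]\ge\big((1-1/K)\,\theta\rho-I(\theta)\big)\,H/\rho^2. \tag{16}
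$$

For the upper bound, let $D_{-j}$ be $D$ computed from the $K-1$ samples other than $Z_j$. Concavity of the logarithm gives

$$
\Delta:=D-\frac{K-1}KD_{-1}=\log\overline{e^U}-\frac{K-1}K\log\frac{\sum_{j\ge2}e^{U_j}}{K-1}-\frac{U_1}K\ \ge\ 0 .
$$

Given $Z$, the variable $g_1$ is centered and independent of $D_{-1}$. Using exchangeability and $g_1\le4$,

$$
\mathbb E[\overline wD]=\mathbb E[w_1D]=\mathcal R_K+\theta\,\mathbb E[g_1\Delta]\le\mathcal R_K+4\,\mathbb E\Delta. \tag{17}
$$

To bound $\mathbb E\Delta$, define probability vectors

$$
u_j=\frac1K,\qquad p_j=\frac{e^{U_j}}{\sum_ie^{U_i}},\qquad q_j=\frac{1-p_j}{K-1}.
$$

The average of $e^{U_i}$ over $i\ne j$ equals $Kq_j\,\overline{e^U}$. Therefore

$$
D=\mathrm{KL}(u\,\|\,p),\qquad D-\frac1K\sum_jD_{-j}=\mathrm{KL}(u\,\|\,q).
$$

Let $W$ send each index to a uniformly chosen different index. Then $uW=u$ and $pW=q$, and distinct rows of $W$ are at total variation distance $1/(K-1)$. The contraction theorem gives $\mathrm{KL}(u\,\|\,q)\le D/(K-1)$. Taking expectations,

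$$
\mathbb ED_{-1}\ge\frac{K-2}{K-1}\,\mathcal R_K,\qquad\text{hence}\qquad\mathbb E\Delta\le\frac2K\,\mathcal R_K .
$$

Combine this with (16) and (17), and optimize $\theta$ using (11):

$$
\Big(1+\frac8K\Big)\mathcal R_K\ \ge\ \frac{\log\cosh\big((1-1/K)\rho\big)}{\rho^2}\,H\ \ge\ \Big(1-\frac1K\Big)^2\gamma_*(\rho)\,H .
$$

The last step holds because $\gamma_*(\rho)=\int_0^1\rho^{-1}\tanh(t\rho)\,dt$ is decreasing. This proves (7).

For the last claim, use the two-point example, in which the $U_j$ are independent uniform signs times $\rho$. As $\rho\to0$, Taylor expansion gives $\mathcal R_K=\frac12(1-1/K)\rho^2+o(\rho^2)$, while $\gamma_*(\rho)H=\frac12\rho^2+o(\rho^2)$. ∎

## B Bounds between InfoNCE and SSL-HSIC

### B.1 Lower bound on InfoNCE

We give a direct proof that works in any feature dimension. As in [11], it relies on positive semidefiniteness of $e^k$.

**Theorem B.1.** *Inequality (8) holds for every kernel and every distribution of $Z$. Inequality (9) holds for every $0\le\gamma<1$.*

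*Proof.* Write $A\succeq B$ if $A-B$ is a positive semidefinite kernel. By the Schur product theorem, $A\succeq A'\succeq0$ and $B\succeq B'\succeq0$ imply $AB\succeq A'B'$ for the pointwise products.

The kernel $e^{xy}$ on $\mathbb R$ has feature map $(x^n/\sqrt{n!})_{n\ge0}$. For $0\le a<1$, the coefficient vector of $e^{ax^2/2}$ in these features has squared norm

$$
\sum_{n\ge0}\binom{2n}n(a/2)^{2n}=(1-a^2)^{-1/2}.
$$

By Cauchy–Schwarz, $e^{xy}\succeq\psi_a(x)\psi_a(y)$, where $\psi_a(x)=(1-a^2)^{1/4}e^{ax^2/2}$.

Take orthonormal eigenvectors $e_1,\dots,e_r$ of $C$ and numbers $a_1,\dots,a_r\in[0,1)$. Put $\xi_i(z)=\langle\phi(z)-m,e_i\rangle$. By (2),

$$
k(z,z')=\mu(z)+\mu(z')-\|m\|^2+\sum_{i\le r}\xi_i(z)\xi_i(z')+k_\perp(z,z'),
$$

with $k_\perp\succeq0$. The exponential series shows that $e^{k_\perp}\succeq1$. Multiplying these relations,

$$
e^{k(z,z')}\succeq\Psi(z)\Psi(z'),\qquad\Psi(z)=e^{\mu(z)-\|m\|^2/2}\prod_{i\le r}\psi_{a_i}(\xi_i(z)).
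$$

Let $d(z)=\mathbb E\,e^{k(z,Z')}$, $f=\Psi/d$ and $S=\mathbb E[\Psi(Z)^2/d(Z)]$. Then

$$
S^2=\big(\mathbb E[f(Z)\Psi(Z)]\big)^2\le\mathbb E\big[f(Z)f(Z')e^{k(Z,Z')}\big]\le\mathbb E\Big[\frac{f(Z)^2+f(Z')^2}2\,e^{k(Z,Z')}\Big]=S .
$$

Thus $S\le1$, and Jensen's inequality gives $\mathbb E\log d(Z)\ge\mathbb E\log\Psi(Z)^2$. Since $\mathbb E\mu(Z)=\|m\|^2$ and $\mathbb E\xi_i(Z)^2=\lambda_i$,

$$
\mathcal R=\mathbb E\log d(Z)-\|m\|^2\ \ge\ \sum_{i\le r}\Big(a_i\lambda_i+\tfrac12\log(1-a_i^2)\Big). \tag{18}
$$

Optimizing each $a_i$ and exhausting the eigenvalues proves (8).

If $H=0$, then (9) follows from $\mathcal R\ge0$. Otherwise take $a_i=\gamma\lambda_i/\sqrt H$ in (18). Over all eigenvalues, $\sum_ia_i\lambda_i=\gamma\sqrt H$ and $\prod_i(1-a_i^2)\ge1-\sum_ia_i^2=1-\gamma^2$. This proves (9). ∎

### B.2 Optimality of the additive constant

**Theorem B.2.** *Take the supremum of $\mathcal L_{\text{SSL-HSIC}}-\mathcal L_{\mathrm{InfoNCE}}$ over finite datasets, encoders, and cosine kernels of any dimension and temperature. It equals $-\frac12\log(1-\gamma^2)$ for $0\le\gamma<1$, and is infinite for $\gamma\ge1$.*

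*Proof.* The difference equals $\gamma\sqrt H-\mathcal R$. A constant encoder settles $\gamma=0$. By monotonicity in $\gamma$ and Theorem B.1, it suffices to approach the stated value for $0<\gamma<1$.

The formulas (3) and $H=\mathbb E\tilde k^2$ make sense for any bounded symmetric score function $k$, with $\tilde k=k-\mu(z)-\mu(z')+\mathbb Ek$. Both are unchanged by adding a constant to $k$. We first find a suitable score function and then approximate it by cosine kernels.

Let $\lambda=\gamma/(1-\gamma^2)$, $\xi\sim\mathcal N(0,\lambda)$ and $f(x)=\gamma x^2/2$. A Gaussian integral gives

$$
\Lambda(x):=\log\mathbb E\,e^{x\xi-f(\xi)}=f(x)+\tfrac12\log(1-\gamma^2).
$$

Let $\xi_n$ be the conditional expectation of $\xi$ given the partition of $\mathbb R$ into $2^n$ equally likely intervals. It is centered and uniform on $2^n$ points, and $\xi_n\to\xi$ almost surely and in $L^2$. Define $\Lambda_n$ as $\Lambda$ with $\xi_n$ in place of $\xi$. Under the law of $\xi_n$, the score $k_0(x,y)=xy-f(x)-f(y)$ has

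$$
H^{(n)}=(\mathbb E\xi_n^2)^2,\qquad \mathcal R^{(n)}=\mathbb E\Lambda_n(\xi_n)+\mathbb Ef(\xi_n).
$$

Since $xy-f(y)\le x^2/(2\gamma)$, bounded convergence gives $\Lambda_n(\xi_n)\to\Lambda(\xi)$ almost surely. The same bound and Jensen's inequality give $-\gamma\lambda/2\le\Lambda_n(\xi_n)\le\xi_n^2/(2\gamma)$, so this sequence is uniformly integrable. Therefore

$$
\sqrt{H^{(n)}}\to\lambda,\qquad\mathcal R^{(n)}\to\gamma\lambda+\tfrac12\log(1-\gamma^2). \tag{19}
$$

Now fix $n$, a number $T>0$ and a positive integer $J$. Index the images by pairs $(x,j)$, with $x$ in the support of $\xi_n$ and $1\le j\le J$. Encode every view of image $(x,j)$ as

$$
v(x,j)=\big(x,\ T-f(x)/T,\ \sigma(x)e_j\big)\in\mathbb R^{2+J},
$$

where $e_j$ is the $j$th standard basis vector of $\mathbb R^J$. Choose $\sigma(x)\ge0$, independently of $J$, so that all these vectors have the same squared norm $\kappa$.

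The cosine kernel with $\tau=1/\kappa$ is then their inner product. It is bounded by $\kappa$, and for $j\ne j'$ it equals

$$
T^2+k_0(x,y)+f(x)f(y)/T^2 .
$$

For each anchor, the event $j=j'$ has probability $1/J$. Letting $J\to\infty$ and then $T\to\infty$ therefore gives $(\mathcal R,H)\to(\mathcal R^{(n)},H^{(n)})$. Together with (19), this proves the claim. ∎

### B.3 Upper bound on InfoNCE

**Theorem B.3.** *For $\kappa>0$, define*

$$
A(\kappa)=\sup_{0\le r\le1}\ e^{\kappa(1-r^2)}\int_0^1t\,e^{-t\kappa(1-r)^2}\,dt .
$$

*Then*

$$
\Gamma(\kappa)\le\kappa e^{\kappa/4}+b\sqrt{\kappa e^{\kappa/2}+A(\kappa)}. \tag{20}
$$

*Moreover, $\Gamma(1)<3$ and (10) holds.*

*Proof.* Put $h=\sqrt H$, $r=\|m\|/\sqrt\kappa\in[0,1]$ and $a(z)=\langle m,\phi(z)-m\rangle$. Since $\|C\|_{\mathrm{op}}\le h$,

$$
a\le\kappa r(1-r)\le\kappa/4,\qquad\mathbb Ea(Z)=0,\qquad\mathbb Ea(Z)^2=\langle m,Cm\rangle\le\kappa h .
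$$

Let $B=a(Z)+a(Z')$. Then $B\le2\kappa r(1-r)$ and $B+\tilde k=k-\|m\|^2\le\kappa(1-r^2)$. Taylor's formula gives

$$
e^{B+\tilde k}=e^B+e^B\tilde k+\tilde k^2\int_0^1t\,e^{tB+(1-t)(B+\tilde k)}\,dt\ \le\ e^B+e^B\tilde k+A(\kappa)\,\tilde k^2 .
$$

We bound the first two terms in expectation. From $e^a\le1+a+\frac12e^{\kappa/4}a^2$,

$$
\mathbb Ee^B\le\big(1+\tfrac12\kappa e^{\kappa/4}h\big)^2 .
$$

From Cauchy–Schwarz and $|e^a-1|\le e^{\kappa/4}|a|$,

$$
\mathbb E[e^B\tilde k]=\big\|\mathbb E\big[(e^{a(Z)}-1)(\phi(Z)-m)\big]\big\|^2\le\|C\|_{\mathrm{op}}\,\mathbb E(e^{a(Z)}-1)^2\le\kappa e^{\kappa/2}h^2 .
$$

By Jensen's inequality, $e^{\mathcal R}\le\mathbb Ee^{B+\tilde k}$. Hence

$$
e^{\mathcal R}\le\big(1+\tfrac12\kappa e^{\kappa/4}h\big)^2\Big(1+\big(\kappa e^{\kappa/2}+A(\kappa)\big)h^2\Big).
$$

Take logarithms and use $\log(1+x)\le x$ and $\log(1+u^2)\le bu$. This proves (20). Since $A(1)\le e/2$, we get $\Gamma(1)<2.7$.

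The integral defining $A(\kappa)$ is at most $\min\{1/2,\ \kappa^{-2}(1-r)^{-4}\}$. Use the second bound for $r\le\kappa^{-1/4}$ and the first for larger $r$. For $\kappa>1$ this gives

$$
A(\kappa)\le\max\Big\{\frac{e^\kappa}{\kappa^2(1-\kappa^{-1/4})^4},\ \tfrac12e^{\kappa-\sqrt\kappa}\Big\}=(1+o(1))\,\frac{e^\kappa}{\kappa^2},
$$

which yields the upper bound in (10).

For the lower bound, encode $N$ images as orthonormal vectors and use the cosine kernel with $\tau=1/\kappa$. Then

$$
\mathcal R=\log\Big(1+\frac{e^\kappa-1}N\Big)-\frac\kappa N,\qquad\sqrt H=\frac{\kappa\sqrt{N-1}}N .
$$

Let $u_*$ attain the maximum defining $b$, and take $N=\lceil e^\kappa/u_*^2\rceil$. As $\kappa\to\infty$, we have $\mathcal R\to\log(1+u_*^2)$ and $\sqrt H\sim u_*\kappa e^{-\kappa/2}$. Thus $\Gamma(\kappa)\ge\mathcal R/\sqrt H=(b+o(1))\,e^{\kappa/2}/\kappa$. ∎
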